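# Fragility of Benign Overfitting under Confounding in Conditional Average Treatment Effect Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much confounding benign overfitting can tolerate when the conditional average treatment effect (CATE) is predicted by minimum-norm interpolation. Kato and Imaizumi (2022) argued that the T-learner needs randomized assignment, whereas the inverse probability weight (IPW)-learner needs only a known propensity score. Their bounds do not establish the failure of the T-learner. We obtain two main results in the well-specified linear model with Gaussian noise and strict overlap.

First, every fixed covariance operator with a benign spectrum is the covariance of a sub-Gaussian distribution, with dependent coordinates, that has the following property. Under unconfoundedness, the T-learner is consistent if and only if the propensity score is constant. Every other fixed propensity score makes its risk diverge along a subsequence, while the IPW-learner remains consistent.

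Second, we quantify the possible damage. Let the assignment probability vary by at most $\gamma$, and let $\mathcal V$ be the variance of the interpolator on randomized samples of size comparable to $n$. Selection on covariates multiplies the risk by at most $\exp\{O_{\mathbb P}(1+n\gamma^2\mathcal V)\}$. This holds for all square-integrable covariates with linearly independent samples, provided that the interpolation weights are delocalized or that $n\gamma^2\mathcal V\to0$. Gaussian mixtures attain the order of the exponent when $\mathcal V=o(1/\log n)$. The resulting threshold for selection on covariates exceeds the threshold for hidden confounding only by a factor of order $\sqrt{\log(1/\mathcal V)}$.

## 1 Introduction

The CATE describes how the effect of a treatment varies with the covariates of a unit. A common way to predict it is the T-learner, which fits one regression to each treatment group and subtracts the fits (Künzel et al., 2019). In an observational study, each regression is trained on a selected sample. For regularized methods, overlap largely removes this difficulty. For example, kernel ridge regression keeps its rate under a bounded likelihood ratio (Ma et al., 2023).

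Large models are often trained until they interpolate. The theory of benign overfitting explains when this is harmless for samples drawn from the target population (Bartlett et al., 2020). Kato and Imaizumi (2022) asked whether it remains harmless under treatment selection. They concluded that the interpolating T-learner fails unless treatment is randomized, and that the IPW-learner succeeds. Their argument for failure is that one term of an upper bound does not vanish. That term comes from the bias, which in fact tends to zero under overlap (Section 4.6). Their analysis therefore leaves open whether selection can destroy benign overfitting, and how much selection this would take.

We show that selection can destroy benign overfitting through the *variance*, and that very little selection suffices.

1. **Randomization can be necessary (Theorem 4.6).** For every fixed benign covariance, we construct one sub-Gaussian distribution on which the T-learner is consistent under every constant propensity score, and inconsistent under every other fixed propensity score with overlap. The IPW-learner is consistent in both cases.

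2. **The worst-case damage is exponential (Theorems 4.2 and 4.3).** Selection of strength $\gamma$ on the covariates inflates the risk by at most $\exp\{O_{\mathbb P}(1+n\gamma^2\mathcal V)\}$. No concentration or spectral assumption is needed. Unless $n\gamma^2\mathcal V\to0$, we require that single training units rarely receive large weights. The exponent has the right order for $\mathcal V=o(1/\log n)$.

3. **Unconfoundedness gives little worst-case protection (Corollary 4.4).** Consider designs with delocalized weights and randomized risk at most $v$, where $1/n\ll v\ll1/\log n$. The critical strength is of order $\sqrt{\log(1/v)/(nv)}$ for selection on covariates. It is of order $1/\sqrt{nv}$ when selection may also depend on the potential outcomes.

For example, a design with risk $n^{-1/2}$ in a randomized trial can have diverging risk when every propensity score lies within $n^{-1/5}$ of one half.

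**Related work.** Tsigler and Bartlett (2023) replace the independence assumption of Bartlett et al. (2020) by a condition number bound on the Gram matrix of the low-variance coordinates. Mallinar et al. (2024) and Tang et al. (2025) study interpolation under covariate shift. These results impose regularity on the distribution that generates the training sample. Our upper bound assumes nothing about the selected distribution beyond the range of the assignment probability. Laitinen Imanov et al. (2026) study the stability of a spectral risk formula under covariance perturbations. The instability found here is invisible in the spectrum, because selection with overlap changes each eigenvalue by a bounded factor.

The closest earlier idea is due to Shamir (2022). He showed that unequal norms of the high-dimensional components turn interpolation into weighted least squares, which is generally inconsistent under misspecification. Our constructions use this representation in a correctly specified model. The layered construction in Appendix B resembles the error amplification example of Wang et al. (2021) in offline reinforcement learning.

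The upper bound combines three known tools. They are a deletion formula (see Shen et al., 2023, for such formulas for interpolators), a finite-dimensional form of the resolvent inequality of Carleman (1921), and the factorization of a determinant into partial correlations (see Kurowicka and Cooke, 2006).

**Notation.** $\mathbb H$ is a separable Hilbert space with inner product $x^\top x'$. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $\mathbf e_k$ for coordinate vectors. Also, $[n]=\{1,\dots,n\}$. A *sign* is a uniform random variable on $\{-1,1\}$. Consistency means that the excess risk tends to zero in probability.

## 2 Setting: Linear Outcomes and Confounded Assignment

### 2.1 Model and Excess Risk

Let $(x_i,d_i,y_{0,i},y_{1,i})$, $i\in[n]$, be independent copies of $(x,d,y_0,y_1)$, where $x\in\mathbb H$, $d\in\{0,1\}$, and
$$y_a=x^\top\theta_a^*+\varepsilon_a,\qquad a\in\{0,1\}.$$
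We observe $x_i$, $d_i$ and $y_i=y_{d_i,i}$. The CATE is $x^\top\theta^*$, with $\theta^*=\theta_1^*-\theta_0^*$. Writing $\Sigma=\mathbb E[xx^\top]$, the excess risk is
$$R(\theta)=\|\Sigma^{1/2}(\theta-\theta^*)\|^2.$$
We call the distribution of $x$ the *design*. The problem may depend on $n$ unless we say that it is fixed.

### 2.2 Assumptions

**Assumption 2.1 (Basic).** $\mathbb E\|x\|^2<\infty$, and $x_1,\dots,x_n$ are almost surely linearly independent. The errors $\varepsilon_0,\varepsilon_1$ are standard normal, and $x,\varepsilon_0,\varepsilon_1$ are independent.

Unit variance is a normalization. The upper bounds in Theorems 4.2 and 5.1 do not use normality.

**Assumption 2.2 (Overlap and strength of selection).** The probability $e=\mathbb P(d=1\mid x,y_0,y_1)$ takes values in an interval of length $\gamma$ contained in $[\varphi,1-\varphi]$, where $\varphi>0$ is fixed.

A randomized trial has $\gamma=0$. Ordinary strict overlap corresponds to a constant $\gamma$.

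**Assumption 2.3 (Unconfoundedness).** $e=e(x)$ depends only on $x$.

We speak of *hidden confounding* when Assumption 2.3 is dropped.

## 3 Interpolating Predictors

For $A\subset[n]$, let $X_A$ have rows $x_i^\top$, $i\in A$, and set $X_A^+=X_A^\top(X_AX_A^\top)^{-1}$. The minimum-norm interpolator of $\mathbf y\in\mathbb R^A$ is $X_A^+\mathbf y$. Its prediction at $x$ is $w^A(x)^\top\mathbf y$, with weights
$$w^A(x)=(X_AX_A^\top)^{-1}X_Ax.$$
Let $\Pi_A^\perp=I-X_A^+X_A$. Multiplying a row and its response by the same positive number leaves the interpolator unchanged.

### 3.1 The T-learner

With $A_a=\{i:d_i=a\}$, define
$$\hat\theta^{\mathrm T}=X_{A_1}^+\mathbf y_{A_1}-X_{A_0}^+\mathbf y_{A_0}.$$

### 3.2 The IPW-learner and the Doubly Robust Learner

Let $\hat e,\hat\mu_0,\hat\mu_1$ be nonrandom functions of $x$, with $\varphi\le\hat e\le1-\varphi$. Estimates from an independent sample are covered by conditioning on that sample. Define
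$$\hat y=\hat\mu_1-\hat\mu_0+\frac{d(y-\hat\mu_1)}{\hat e}-\frac{(1-d)(y-\hat\mu_0)}{1-\hat e},\qquad \hat\theta^{\mathrm{DR}}=X_{[n]}^+\hat{\mathbf y}.$$
This is the doubly robust (DR) learner (Kennedy, 2023) with an interpolating last stage. The IPW-learner $\hat\theta^{\mathrm{IPW}}$ is the case $\hat e=e$ and $\hat\mu_0=\hat\mu_1=0$.

## 4 Risk Bounds and Benign Overfitting in the T-learner

### 4.1 The Randomized Benchmark

We compare the T-learner with interpolation on unselected samples of comparable size.

**Definition 4.1.** Let $x$ be independent of the sample. With maxima over $\varphi n/4\le m\le n$ and $a\in\{0,1\}$, define
$$\mathcal V_n=\max_m\mathbb E\|w^{[m]}(x)\|^2,\qquad \mathcal B_n=\max_{m,a}\mathbb E(x^\top\Pi_{[m]}^\perp\theta_a^*)^2,\qquad \mathcal R_n=\mathcal B_n+\mathcal V_n,$$
$$\mathcal L_n=\max_m\mathbb E\,\#\{j:w_j^{[m]}(x)^2>1/2\}.$$
A sequence of designs is *delocalized* if $n\mathcal L_n\to0$.

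Thus $\mathcal V_n$ and $\mathcal B_n$ are the usual variance and bias terms without selection. The quantity $\mathcal L_n$ counts training responses that enter a prediction with a large weight. For every $q\ge1$,
$$\mathcal L_n\le2^q\max_m\mathbb E\|w^{[m]}(x)\|^{2q}.$$
In particular, $\mathcal L_n\le2\mathcal V_n$. Delocalization holds if $\mathcal V_n$ decays polynomially and a sufficiently high $L^q$ norm of $\|w^{[m]}(x)\|^2$ is $O(\mathcal V_n)$, uniformly in $m$.

### 4.2 Upper Bound

**Theorem 4.2 (Upper bound for arbitrary designs).** Suppose that Assumptions 2.1 and 2.2 hold, $\varphi n\ge4$, and $\mathcal V_n<\infty$. Put $t_n=n\gamma^2\mathcal V_n$. There is a constant $C$, depending only on $\varphi$, such that for every $\delta\in(0,1)$ each of the following holds with probability at least
$$1-\delta-Cn\gamma^2\mathcal L_n-2\exp(-\varphi n/8).$$

(a) Under Assumption 2.3,
$$R(\hat\theta^{\mathrm T})\le C\delta^{-2}\exp(Ct_n/\delta)\,\mathcal R_n.$$

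(b) Without Assumption 2.3,
$$R(\hat\theta^{\mathrm T})\le C\delta^{-2}\exp(Ct_n/\delta)\,(\mathcal R_n+t_n).$$

The proof is in Appendix A. It places each treatment group between two randomized samples that differ by about $\gamma n$ units. A determinant inequality then controls all intermediate samples at once, with no union bound over them.

### 4.3 Lower Bound

**Theorem 4.3 (Lower bounds).** Let $\varphi=1/4$, $0<\gamma_n\le1/2$, $nv_n\to\infty$ and $v_n\log n\to0$. Put $s_n=n\gamma_n^2v_n$. In each case below, there is a sequence of problems satisfying Assumptions 2.1 and 2.2 with $\gamma=\gamma_n$, having delocalized designs and $\mathcal R_n\le v_n$, for which the stated conclusion holds. The constant $c>0$ is absolute.

(a) If $s_n\to\infty$, the problems satisfy Assumption 2.3 and
$$\mathbb P\{R(\hat\theta^{\mathrm T})\ge v_n\exp(cs_n)\}\to1.$$

(b) If $n\gamma_n^2\to\infty$, the problems have hidden confounding and
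$$\mathbb P\{R(\hat\theta^{\mathrm T})\ge cs_n\}\to1.$$

The designs are centered finite mixtures of degenerate Gaussian distributions with widely separated scales. The interpolator estimates their coefficients successively, one from each group of units. Under randomization, the error in one coefficient is damped before it reaches the next. Selection creates a correlation of size $\gamma$ within each group, and the error then at least doubles at every step. Appendix B gives the proof.

### 4.4 Thresholds for Benign Overfitting

**Corollary 4.4.** Let $\varphi,\gamma_n,v_n,s_n$ be as in Theorem 4.3. Consider all sequences of problems satisfying Assumptions 2.1 and 2.2 with $\gamma=\gamma_n$, delocalized designs and $\mathcal R_n\le v_n$.

(a) Under Assumption 2.3, the T-learner is consistent on all of them if $s_n=o(\log(1/v_n))$. Its risk diverges in probability on one of them if $s_n\ge C\log(1/v_n)$, for an absolute constant $C$.

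(b) If hidden confounding is allowed, the T-learner is consistent on all of them if and only if $s_n\to0$.

(c) In both cases, $s_n\to0$ suffices for consistency even without delocalization.

*Proof.* Since $t_n\le s_n$, the sufficient conditions follow from Theorem 4.2 by letting $n\to\infty$ and then $\delta\to0$. For (c), also use $n\gamma_n^2\mathcal L_n\le2s_n$. Divergence in (a) follows from Theorem 4.3(a) with $C=2/c$. If $s_n\not\to0$, take a subsequence on which $s_n$ is bounded away from zero. On it $n\gamma_n^2\to\infty$, so Theorem 4.3(b) applies. ∎

For constant $\gamma$, the threshold in (a) is $v_n\asymp(\log n)/n$. Within this class, a risk bound from a randomized trial guarantees consistency under selection only if the bound is nearly parametric.

### 4.5 Randomized Assignment versus Sample Selection

The designs in Theorem 4.3 change with $n$, and each is matched to one propensity score. The next result uses one fixed sub-Gaussian design for all propensity scores.

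**Definition 4.5 (Benign covariance).** Let $\Sigma$ be a fixed trace-class covariance with infinitely many eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Put $r_k=\sum_{i>k}\lambda_i/\lambda_{k+1}$. We call $\Sigma$ *benign* if $r_k/k\to\infty$.

An example is $\lambda_k=k^{-1}\log^{-\beta}(k+1)$ with $\beta>1$. The definition includes every fixed covariance that is benign in the sense of Bartlett et al. (2020). Their conditions require $k_n^*=\min\{k:r_k\ge bn\}=o(n)$, for a constant $b>0$. We have $r_k\ge r_l-(k-l)$ for $l\le k$. Taking $l=k_{Tk}^*$ gives $r_k\ge(bT-1)k$ for each integer $T$ and all large $k$.

**Theorem 4.6 (Consistency if and only if assignment is randomized).** Let $\Sigma$ be any benign covariance. There is a fixed design $x=\Sigma^{1/2}z$, with almost surely linearly independent samples of every size, such that
$$\mathbb Ez_k=0,\qquad \mathbb Ez_kz_l=\mathbf 1\{k=l\},\qquad |z_k|\le2,\qquad \mathbb E\exp(f^\top z)\le\exp(4\|f\|^2)\ \text{ for all } f,$$
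and with the following property. For all fixed $\theta_0^*,\theta_1^*$ and every fixed propensity score $e$, under Assumptions 2.1–2.3:

(i) If $e(x)$ is almost surely constant, then $R(\hat\theta^{\mathrm T})\to0$ in probability.

(ii) Otherwise, $R(\hat\theta^{\mathrm T})\to\infty$ in probability along a subsequence of sample sizes.

(iii) In both cases, $R(\hat\theta^{\mathrm{IPW}})\to0$ in probability.

Appendix C builds the design in stages. Each stage adds two coordinates whose correlation among treated units measures one Fourier coefficient of $e$. Rare units put a small amount of noise into the estimate for the first coordinate. If the Fourier coefficient is nonzero, the interpolator passes this noise to the second coordinate with a large multiplier. Every nonconstant function has a nonzero coefficient of this kind.

### 4.6 Difference from Kato and Imaizumi (2022)

Let $\Sigma_a=\mathbb E[\mathbf 1\{d=a\}xx^\top]$, and let $\hat\Sigma_a$ be its sample version. Kato and Imaizumi attribute the failure of the T-learner to a bias term proportional to $\min_\zeta\|\Sigma-\zeta\Sigma_a\|$. However, $\Sigma\preceq\varphi^{-1}\Sigma_a$ and $\hat\Sigma_a\Pi_{A_a}^\perp=0$. Hence
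$$\|\Sigma^{1/2}\Pi_{A_a}^\perp\theta_a^*\|^2\le\varphi^{-1}\|\Sigma_a-\hat\Sigma_a\|\,\|\theta_a^*\|^2,$$
which tends to zero for every fixed problem.

Theorem 4.6 shows that the separation they proposed does occur, but in the variance. Their variance bound involves only $\Sigma$, so it cannot follow from sub-Gaussianity alone. Its proof treats the coordinates of $z$ as independent, and the coordinates in our construction are dependent.

## 5 Risk Bounds and Benign Overfitting in the IPW-learner

The IPW- and DR-learners interpolate on the pooled sample, whose covariates are unaffected by selection. Under Assumption 2.3, writing $\mu_a(x)=x^\top\theta_a^*$,
$$b(x):=\mathbb E[\hat y\mid x]-x^\top\theta^*=(e-\hat e)\Big(\frac{\mu_1-\hat\mu_1}{\hat e}+\frac{\mu_0-\hat\mu_0}{1-\hat e}\Big).$$

**Theorem 5.1.** Suppose that Assumptions 2.1–2.3 hold, $\mathcal V_n<\infty$, and $|\mu_a-\hat\mu_a|\le c_0$ almost surely for both $a$. There is $C=C(\varphi,c_0)$ such that, with probability at least $1-\delta$,
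$$R(\hat\theta^{\mathrm{DR}})\le C\delta^{-2}\{\mathcal R_n+n\mathcal V_n\,\mathbb Eb(x)^2\}.$$
In particular, $R(\hat\theta^{\mathrm{IPW}})=O_{\mathbb P}(\mathcal R_n)$ for every $\gamma$ when the $\mu_a$ are uniformly bounded.

The proof is in Appendix D. The problems in Theorem 4.3(a) have $|\mu_a|\le2$. On the same data, the IPW-learner therefore has risk $O_{\mathbb P}(v_n)$, while the T-learner has risk at least $v_n\exp(cs_n)$ with probability tending to one.

## 6 Discussion

### 6.1 Consequences for Doubly Robust Estimation

Suppose that $\mathcal R_n\to0$. By Theorem 5.1, a product error $\|b\|_{L^2}=O(n^{-1/2})$ suffices for consistency of the interpolating DR-learner. The factor $n\mathcal V_n$ cannot be removed. Appendix D shows that a product error of size $\alpha_n\gg n^{-1/2}$ can produce a risk of order at least $nv_n\alpha_n^2$, on a design with $\mathcal R_n\le v_n$. Thus the product rate, usually imposed for inference, also matters for consistency when the last stage interpolates.

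### 6.2 Implications and Limitations

Weighting the squared loss in each arm by inverse propensities does not help, because positive weights leave the interpolator unchanged. The IPW-learner is protected because it changes the responses and keeps all the covariates.

Our lower bounds are worst-case constructions. They make no claim of failure for Gaussian designs or for independent coordinates. Theorem 4.6 gives divergence only along a subsequence. For designs that are not delocalized, our sufficient and necessary conditions on $\gamma$ under unconfoundedness differ by a factor of order $\sqrt{\log(1/v_n)}$.

## 7 Conclusion

Overlap, unconfoundedness and a correct linear model do not ensure that benign overfitting carries over from a randomized trial to an observational study. For every fixed benign covariance, there is a sub-Gaussian design on which randomization is necessary for the T-learner. For delocalized designs with randomized risk $o(1/\log n)$, the worst-case cost of selection is exponential in $n\gamma^2\mathcal V_n$. With a known propensity score and bounded regression functions, the IPW-learner avoids this cost.

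## Appendix A. Proof of Theorem 4.2

### A.1 Deterministic Lemmas

Let $(x_i)_{i\in S}$ be linearly independent. Define
$$\Omega=(X_SX_S^\top)^{-1},\qquad H=I-\operatorname{diag}(\Omega)^{-1}\Omega,\qquad Q=\Sigma^{1/2}X_S^+.$$
Then $H_{ii}=0$, and block inversion gives $H_{ij}=w_j^{S\setminus\{i\}}(x_i)$ for $j\ne i$. Thus $(I-H)\mathbf y$ is the vector of leave-one-out residuals. Write $Q_B$ for the columns of $Q$ indexed by $B$.

**Lemma A.1.** For $B\subsetneq S$ and $\mathbf y\in\mathbb R^S$,
$$\Sigma^{1/2}X_{S\setminus B}^+\mathbf y_{S\setminus B}=Q\mathbf y-Q_B(I-H_{BB})^{-1}\big((I-H)\mathbf y\big)_B.$$

*Proof.* Let $\theta=X_{S\setminus B}^+\mathbf y_{S\setminus B}$ and $\mathbf y'=X_S\theta$. The vector $\theta$ lies in the span of $(x_i)_{i\in S\setminus B}$. Hence $\theta=X_S^\top\Omega\mathbf y'$ and $(\Omega\mathbf y')_B=0$. Since $\mathbf y-\mathbf y'$ is supported on $B$, we get $\Omega_{BB}(\mathbf y-\mathbf y')_B=(\Omega\mathbf y)_B$. Divide row $i$ by $\Omega_{ii}$, solve, and substitute into $\Sigma^{1/2}\theta=Q\mathbf y'$. ∎

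Write $S$ as a disjoint union $S_-\cup\Delta$, and label $\Delta=\{1,\dots,r\}$. For $i<j$ in $\Delta$, put $T_{ij}=S_-\cup([j-1]\setminus\{i\})$. Let $\rho_{ij}$ be the cosine of the angle between $\Pi_{T_{ij}}^\perp x_i$ and $\Pi_{T_{ij}}^\perp x_j$. For $j\notin T$, we have $w_j^{T\cup\{j\}}(x)=x^\top\Pi_T^\perp x_j/\|\Pi_T^\perp x_j\|^2$. Consequently,
$$\rho_{ij}^2=w_j^{T_{ij}\cup\{j\}}(x_i)\;w_i^{T_{ij}\cup\{i\}}(x_j).\tag{1}$$

**Lemma A.2.** If all $\rho_{ij}^2\le1/2$, then
$$\Psi:=\max_{B\subset\Delta}\|(I-H_{BB})^{-1}\|^2\le\exp\Big(1+\|H_{\Delta\Delta}\|_F^2+4\sum_{i<j}\rho_{ij}^2\Big).$$

*Proof.* Let $B$ be nonempty and $F=I-H_{BB}$. The product of all eigenvalues of $F^\top F$ except the smallest is $(\det F)^2\|F^{-1}\|^2$. Bound each of these eigenvalues $u$ by $\exp(u-1)$. Since $\operatorname{tr}F^\top F=|B|+\|H_{BB}\|_F^2$, this gives
$$(\det F)^2\|F^{-1}\|^2\le\exp(1+\|H_{BB}\|_F^2).$$

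We next bound the determinant from below. The Hadamard–Fischer inequality gives $\det\Omega_{\Delta\Delta}\le\det\Omega_{BB}\prod_{i\in\Delta\setminus B}\Omega_{ii}$. Hence
$$\det F=\frac{\det\Omega_{BB}}{\prod_{i\in B}\Omega_{ii}}\ge\frac{\det\Omega_{\Delta\Delta}}{\prod_{i\in\Delta}\Omega_{ii}}=\prod_{i=1}^r\frac{\|\Pi^\perp_{S\setminus\{i\}}x_i\|^2}{\|\Pi^\perp_{S_-\cup[i-1]}x_i\|^2}=\prod_{i<j}(1-\rho_{ij}^2).$$
The middle equality uses $\Omega_{ii}^{-1}=\|\Pi^\perp_{S\setminus\{i\}}x_i\|^2$, the identity $\det\Omega_{\Delta\Delta}=\det(X_{S_-}X_{S_-}^\top)/\det(X_SX_S^\top)$, and Gram–Schmidt. For the last equality, add $j=i+1,\dots,r$ in turn to $S_-\cup[i-1]$. Each addition multiplies the squared distance from $x_i$ to the span by $1-\rho_{ij}^2$. The claim follows because $1-u\ge\exp(-2u)$ on $[0,1/2]$. ∎

### A.2 Coupling with Randomized Samples

It suffices to bound the error of the treated regression. The same argument applies to the controls with $1-e$ in place of $e$, and $R(\hat\theta^{\mathrm T})$ is at most twice the sum of the two squared errors.

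Let $e\in[e_-,e_-+\gamma]$. Generate $d_i=\mathbf 1\{U_i\le e_i\}$ from independent uniform variables $U_i$. Set
$$S_-=\{i:U_i\le e_-\},\qquad S=\{i:U_i\le e_-+\gamma\},\qquad\Delta=S\setminus S_-.$$
These sets are independent of all covariates and potential outcomes. Moreover, $A_1=S\setminus B$ for some $B\subset\Delta$. The size $r=|\Delta|$ satisfies $\mathbb Er=n\gamma$ and $\mathbb Er(r-1)\le n^2\gamma^2$.

By Chernoff's inequality, $|S_-|\ge\varphi n/2$ except with probability $\exp(-\varphi n/8)$. All expectations and probabilities below are restricted to this event. Every sample size that occurs then lies in $[\varphi n/4,n]$.

By exchangeability, a single weight at an independent test point has second moment at most $4\mathcal V_n/(\varphi n)$. Its square exceeds $1/2$ with probability at most $4\mathcal L_n/(\varphi n)$. Conditioning on the $U_i$ and using (1), we obtain
$$\mathbb E\Big[\|H_{\Delta\Delta}\|_F^2+4\sum_{i<j}\rho_{ij}^2\Big]\le Ct_n,\qquad \mathbb P\Big(\max_{i<j}\rho_{ij}^2>\frac12\Big)\le Cn\gamma^2\mathcal L_n.$$
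By Lemma A.2 and Markov's inequality, $\Psi\le\exp(1+Ct_n/\delta)$ outside an event of probability $\delta+Cn\gamma^2\mathcal L_n$.

Apply Lemma A.1 to the potential outcomes $\mathbf y=X_S\theta_1^*+\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon=(\varepsilon_{1,i})_{i\in S}$. The same conditioning gives
$$\mathbb E\|Q\mathbf y-\Sigma^{1/2}\theta_1^*\|^2\le\mathcal R_n,\qquad \mathbb E\|Q_\Delta\|_F^2\le C\gamma\mathcal V_n,\qquad \mathbb E\|H_{\Delta S}\|_F^2\le n\gamma\mathcal V_n,$$
$$\mathbb E\|((I-H)X_S\theta_1^*)_\Delta\|^2\le n\gamma\mathcal B_n,\qquad \mathbb E\|((I-H)\boldsymbol\varepsilon)_\Delta\|^2\le n\gamma(1+\mathcal V_n).$$
Outside an event of probability $5\delta$, each of these five variables is at most $\delta^{-1}$ times its stated bound. The correction term in Lemma A.1 then has a signal part with squared norm at most $C\delta^{-2}\Psi t_n\mathcal B_n$. Its noise part has squared norm at most $C\delta^{-2}\Psi t_n(1+\mathcal V_n)$. Absorbing the factor $t_n$ in front of $\mathcal R_n$ into the exponential proves (b).

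Under Assumption 2.3, $\boldsymbol\varepsilon$ is independent of $B$ and the covariates, given $S$. The conditional second moment of the noise part is therefore
$$\|Q_B(I-H_{BB})^{-1}(I-H)_{BS}\|_F^2\le\Psi\|Q_\Delta\|_F^2(1+\|H_{\Delta S}\|_F)^2\le C\delta^{-1}\Psi\mathcal V_n(\gamma+t_n/\delta).$$
One more application of Markov's inequality proves (a). In both parts, we finally replace $\delta$ by a fixed fraction of itself. ∎

## Appendix B. Proof of Theorem 4.3

### B.1 The Design and Its Limiting Recursion

Write $v,\gamma,s$ for $v_n,\gamma_n,s_n$, and take $n$ large. Choose an integer $L\ge1$ and a number $M>1$ with
$$M^2(L+1)\le nv/320.\tag{2}$$
Each unit has a level $\ell$, uniform on $[L+1]$, two signs $\xi,\xi'$, and a vector $\zeta\sim N(0,I_p/p)$. These are independent. With $\mathbf e_0=\mathbf e_{L+1}=0$ and $h>1$, define
$$\phi=\xi\mathbf e_{\ell-1}+M^{-1}\xi'\mathbf e_\ell\in\mathbb R^L,\qquad \Lambda=\operatorname{diag}(h^{2k+1})_{k\le L},\qquad x=(\Lambda^{1/2}\phi,\ h^\ell\zeta).$$
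Assumption 2.1 holds for $p\ge n$, and $\mathbb E\phi\phi^\top=(1+M^{-2})I/(L+1)$. Take $\theta_a^*=(\Lambda^{-1/2}\beta_a^*,0)$ for any $\beta_a^*\in[-1,1]^L$. Then $\mu_a=\phi^\top\beta_a^*$ and $|\mu_a|\le2$.

Fix the levels and signs of at most $n$ units. Let $K$ be their Gram matrix, and let $\Phi$ have rows $\phi_i^\top$. The fitted coefficient of $\phi$ is $\hat\beta=\Lambda\Phi^\top K^{-1}\mathbf y$.

As $p\to\infty$, $K$ converges in probability to $\Phi\Lambda\Phi^\top+\operatorname{diag}(h^{2\ell_i})$. Also, $\|K^{-1}\|$ is at most the norm of the inverse of the Wishart matrix $(\zeta_i^\top\zeta_j)_{i,j}$. Each moment of this norm stays bounded as $p\to\infty$, so $K^{-1}$ converges in $L^2$. The last $p$ coordinates contribute a vector to the prediction weights whose second moment is at most $h^{2L+2}p^{-1}\mathbb E\operatorname{tr}K^{-1}\to0$.

By Woodbury's identity, the limiting $\hat\beta$ minimizes
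$$\sum_kh^{-2k-1}\beta_k^2+\sum_ih^{-2\ell_i}(y_i-\phi_i^\top\beta)^2.$$
The $k$th normal equation is
$$h^{-2k-1}\beta_k=\frac{h^{-2k}}M\sum_{\ell_i=k}\xi_i'(y_i-\phi_i^\top\beta)+h^{-2k-2}\sum_{\ell_i=k+1}\xi_i(y_i-\phi_i^\top\beta).$$
Let $m_k$ be the number of units at level $k$, and let $\langle\cdot\rangle_k$ denote the average over them. Multiply the equation by $h^{2k}$ if $m_k>0$, and by $h^{2k+1}$ otherwise. As $h\to\infty$, the system converges to the invertible triangular system
$$\hat\beta_0=0,\qquad \hat\beta_k=\begin{cases}M\big(\langle\xi'y\rangle_k-\langle\xi\xi'\rangle_k\hat\beta_{k-1}\big),&m_k>0,\\0,&m_k=0.\end{cases}\tag{3}$$

For fixed $n$, there are finitely many configurations of levels and signs. The assignments used below do not depend on $\zeta$. Hence, as $p\to\infty$ and then $h\to\infty$, the quantities $\mathcal B_n$ and $\mathcal V_n$ converge to those of (3). The weights and the risk converge in probability. It is therefore enough to prove the required bounds, with slack, for (3). For each $n$ we then choose $h$, and after it $p$, sufficiently large.

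For outcomes from arm $a$, the errors $\delta_k=\hat\beta_k-\beta_{a,k}^*$, with $\delta_0=0$, satisfy
$$\delta_k=M\big(\langle\xi'\varepsilon_a\rangle_k-\langle\xi\xi'\rangle_k\delta_{k-1}\big)\quad\text{if }m_k>0,\qquad|\delta_k|\le1\quad\text{if }m_k=0.\tag{4}$$

### B.2 Randomized Samples

Take $m\in[n/16,n]$ unselected units. Conditionally on the levels, (4) gives
$$\mathbb E\delta_k^2\le\frac{2M^2}{m_k+1}\big(1+\mathbb E\delta_{k-1}^2\big).$$
Let $J$ be a set of $j$ levels. Comparison with the multinomial probabilities for $m+j$ trials gives
$$\mathbb E\prod_{k\in J}\frac1{m_k+1}\le\frac{m!\,(L+1)^j}{(m+j)!}\le\Big(\frac{L+1}m\Big)^j.$$
By (2), $2M^2(L+1)/m\le v/10$. Iterating the recursion yields $\mathbb E\delta_k^2\le\sum_{j\ge1}(v/10)^j\le v/5$. The expected risk of the regression is thus at most $2v/5$. Hence $\mathcal B_n+\mathcal V_n\le4v/5$.

We next check delocalization. By Chernoff's and Hoeffding's inequalities, outside an event of probability $3n\exp(-c/v)$, every level has $m_k\ge10M^2/v$ and $M|\langle\xi\xi'\rangle_k|\le1$. By (3), the coefficient of any response in any $\hat\beta_k$ is then at most $v/10$ in absolute value. Every prediction weight is then at most $v/5$ in absolute value. Therefore $n\mathcal L_n\le3n^3\exp(-c/v)$, which tends to zero because $v\log n\to0$.

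### B.3 Selection on Covariates

Take $M=4/\gamma$ and $L+1=\lfloor s/5120\rfloor$. Then (2) holds and $L\to\infty$. Define
$$e(x)=\tfrac12\big(1+\gamma\,\xi\xi'\,\mathbf 1\{2\le\ell\le L\}\big).$$
This is a function of $x$, because $\xi\xi'\mathbf 1\{2\le\ell\le L\}$ is the sign of $\sum_{k=2}^Lx_{k-1}x_k$, with the sign of zero taken to be zero.

With probability tending to one, every level contains at least $n/(4(L+1))\ge1280/(\gamma^2v)$ treated units. Among treated units at levels $2,\dots,L$, the variable $\xi\xi'$ has mean $\gamma$. By Hoeffding's inequality, outside a further event of probability $n\exp(-160/v)$,
$$M\langle\xi\xi'\rangle_k\ge2\qquad\text{for all }2\le k\le L.$$

Condition on the covariates and assignments. The error of the T-learner in the $L$th coefficient is Gaussian. By (4), the treated noise at level one alone contributes a variance of at least
$$4^{L-1}M^2/n=4^{L+1}v/s.$$
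The risk is at least the square of this error divided by $L+1$. A Gaussian density is bounded by the reciprocal of its standard deviation, and $4^{L+1}/\{s(L+1)3^L\}\to\infty$. Hence $R(\hat\theta^{\mathrm T})\ge3^Lv$ with probability tending to one. This proves (a).

### B.4 Hidden Confounding

Take $L=1$, $M^2=nv/640$, and
$$e=\tfrac12\big(1+\gamma\,\xi'\operatorname{sign}(\varepsilon_1)\mathbf 1\{\ell=1\}\big).$$
At level one, $\xi'\varepsilon_1$ has mean $\gamma\sqrt{2/\pi}$ among treated units, and $\xi'\varepsilon_0$ has mean zero among controls. By (4), the coefficient error of the T-learner is $M\{\gamma\sqrt{2/\pi}+O_{\mathbb P}(n^{-1/2})\}$. Since $n\gamma^2\to\infty$ and $M^2\gamma^2=s/640$, part (b) follows. ∎

## Appendix C. Proof of Theorem 4.6

### C.1 Preliminaries

We work in the eigenbasis of $\Sigma$. Every design below is a function of one sequence of independent signs $\omega=(\xi_k,\xi_k')_{k\ge1}$. Let $\mathcal F_K$ be generated by the signs with index at most $K$. A *Walsh function* is a product of a finite nonempty set of these signs. Together with the constant function, the Walsh functions form an orthonormal basis of $L^2$.

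Call $z=(z_k)$ *simple of order $K$* if the following hold:

- Its coordinates are centered and orthonormal in $L^2$.
- The coordinates $z_1,\dots,z_K$ are $\mathcal F_K$-measurable.
- For $k>K$, $z_k=a_0\xi_k$, where $a_0>0$ is $\mathcal F_K$-measurable and does not depend on $k$.

Such a design is also simple of every larger order. Its samples are almost surely linearly independent, because finitely many independent infinite sign sequences are.

We use the same copies $\omega_i$ and the same standard normal errors $\varepsilon_i$ for all designs. For $x=\Sigma^{1/2}z$, put
$$N_A(z)=\Sigma^{1/2}X_A^+\boldsymbol\varepsilon_A,\qquad \mathcal E_n(z)=\mathbb E\min\{1,\|N_{[n]}(z)\|\}.$$
For fixed $A$, the vector $N_A$ is continuous in the covariates wherever they are linearly independent.

Since $r_k/k\to\infty$, we can choose $k_n\to\infty$ with $k_n/n\to0$ and $r_{k_n}/n\to\infty$. Put $\tau=\sum_{k>k_n}\lambda_k$, and let $\boldsymbol\xi_k=(\xi_{ik})_{i\le n}$. We use two standard consequences of Bernstein's inequality and a $1/4$-net of the sphere (Bartlett et al., 2020; Vershynin, 2018, Chapter 4).

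**(F1)** For nonrandom sets $J_n\subset\{k:k>k_n\}$,
$$\Big\|\sum_{k\in J_n}\lambda_k(\boldsymbol\xi_k\boldsymbol\xi_k^\top-I)\Big\|=O_{\mathbb P}\big(\sqrt{n\lambda_{k_n+1}\tau}+n\lambda_{k_n+1}\big)=o_{\mathbb P}(\tau).$$

**(F2)** Take $n$ i.i.d. vectors in $\mathbb R^{k_n}$ with uniformly bounded sub-Gaussian norm. Their sample second moment matrix differs from its mean by $O_{\mathbb P}(\sqrt{k_n/n})$ in operator norm.

**Lemma C.1.** Choose positive numbers $\sigma_i$, $i\in A$. Let $Z$ have rows $(z_{ik}/\sigma_i)_{k\le k_n}$, and let $\tilde\varepsilon_i=\varepsilon_i/\sigma_i$. Define
$$G_{il}=\frac{\sum_{k>k_n}\lambda_kz_{ik}z_{lk}}{\tau\sigma_i\sigma_l},\qquad D=\operatorname{diag}\Big(\frac{\tau}{n\lambda_k}\Big)_{k\le k_n}.$$
If $G$ is invertible, the first $k_n$ coordinates of $N_A(z)$ are
$$\beta=(Z^\top G^{-1}Z/n+D)^{-1}Z^\top G^{-1}\tilde{\boldsymbol\varepsilon}/n.$$
The remaining coordinates have squared norm at most $\|G^{-1}\|\|\tilde{\boldsymbol\varepsilon}\|^2/r_{k_n}$.

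*Proof.* Divide row $i$ and its response by $\sigma_i$. The Gram matrix becomes $Z\operatorname{diag}(\lambda_k)Z^\top+\tau G$, and Woodbury's identity gives the formula for $\beta$. The interpolator has squared norm at most $\tilde{\boldsymbol\varepsilon}^\top(\tau G)^{-1}\tilde{\boldsymbol\varepsilon}$. Multiplying by $\lambda_{k_n+1}$ gives the last claim. ∎

### C.2 Adding a Pair of Coordinates

Fix a simple design $z$ of order $K_0$, a Walsh function $g$, and an integer $j\ge2$. Set
$$\kappa=2^{-j},\qquad M=24\cdot2^jj^7.$$
Take $K\ge K_0$ such that $g$ is $\mathcal F_K$-measurable, and put $u=K+1$ and $u'=K+2$. Let $a$ be a positive function of $\xi'_{K+1}$ whose two values have ratio $M$, normalized by $\mathbb Ea^2=1$. With $\nu^2=\mathbb Ea^{-2}$, direct calculation gives
$$a\le\sqrt2,\qquad\nu\ge M/2,\qquad\mathbb Ea^{-1}\ge\nu/\sqrt2.$$
Define
$$z_k^\circ=z_k\ \ (k\le K),\qquad z_u^\circ=\xi_u,\qquad z_{u'}^\circ=ag\xi_u,\qquad z_k^\circ=a\xi_k\ \ (k>u').$$
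This design is simple. In particular, $\mathbb Ez_u^\circ z_{u'}^\circ=\mathbb Ea\,\mathbb Eg=0$.

**Lemma C.2.** We have $\mathcal E_n(z)\to0$ as $n\to\infty$. Moreover, $\sup_n|\mathcal E_n(z^\circ)-\mathcal E_n(z)|\to0$ as $K\to\infty$.

*Proof.* We first show that $\mathcal E_n(z^\circ)\to0$ along any sequence $K=K(n)$. Apply Lemma C.1 with $A=[n]$ and $\sigma_i=1$.

For large $n$, each coordinate beyond $k_n$ other than $u,u'$ equals $a_0\xi_k$ or $a\xi_k$. Both multipliers are bounded above and away from zero, uniformly in $K$. The coordinates $u,u'$ contribute $O(n/r_{k_n})$ to $\|G\|$, and their eigenvalues contribute $o(\tau)$ to $\tau$. Two applications of (F1) therefore show that $\|G\|$ and $\|G^{-1}\|$ are $O_{\mathbb P}(1)$.

The sub-Gaussian norm of $z^\circ$ is bounded uniformly in $K$, so (F2) gives $Z^\top Z/n=I+o_{\mathbb P}(1)$. Hence the conditional expectation of $\|\beta\|^2$ given the covariates is $O_{\mathbb P}(\|Z\|_F^2/n^2)=O_{\mathbb P}(k_n/n)$. The remaining coordinates contribute $O_{\mathbb P}(n/r_{k_n})$. Thus $\mathcal E_n(z^\circ)\to0$. The same argument applies to $z$.

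For each fixed $n$, continuity gives $\mathcal E_n(z^\circ)\to\mathcal E_n(z)$ as $K\to\infty$. Together, these facts give the uniform statement. ∎

### C.3 Adding Rare Units

Now fix $K$. Let $\pi=2^{-l}<\kappa$. Call a unit *rare* if $\xi'_{K+2}=\dots=\xi'_{K+l+1}=1$, an event of probability $\pi$. Set $\eta=\sqrt{\pi/\kappa}$ on rare units. On the other units, let $\eta$ be the positive constant for which $\mathbb E\eta^2=1$. This constant lies in $[1,(1-\pi)^{-1/2}]$. Define
$$z_u^+=z_u^\circ,\qquad z_k^+=\eta z_k^\circ\quad(k\ne u).$$
Since $\eta$ is independent of $z^\circ$, the design $z^+$ is simple. As $\pi\to0$,
$$\mathbb E\eta^{-2}\le2,\qquad\mathbb E(\eta^{-1}-1)^2\le1,\qquad\mathbb E|\eta^{-1}-1|\to0,\qquad\mathbb E|\eta^{-2}-\eta^{-1}|\le\kappa+o(1).\tag{5}$$

Let $\mathcal P$ be the set of functions $e(\omega)$ such that, for some $\alpha\ge1/j$,
$$\alpha\le e\le1-\alpha,\qquad|\mathbb E[eg]|\ge\alpha,\qquad\|e-\mathbb E[e\mid\mathcal F_K]\|_{L^2}\le\alpha^2/10.\tag{6}$$

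**Lemma C.3.** For all sufficiently small $\pi$, the following hold.

(i) $\mathcal E_n(z^+)\le\mathcal E_n(z^\circ)+2\kappa$ for every $n$.

(ii) Let $n=j^2/\pi$ and $e\in\mathcal P$. If $A$ contains each unit $i\in[n]$ independently with probability $e(\omega_i)$, then $\mathbb P(\|N_A(z^+)\|\ge j)\ge1-3/j$.

*Proof. Step 1: an expansion.* Consider any sequence with $n\to\infty$, $\pi\to0$ and $1/j\le e\le1$, where $e$ may change along the sequence. Constants in this step may depend on $z^\circ$ and $j$.

Set $\psi_k=z_k^\circ/(a\nu)$ for $k\le u$, and $\psi_k=z_k^\circ/a$ for $k\ge u'$. These functions are orthonormal and uniformly bounded, and they form a sub-Gaussian vector. Truncate this vector at $k_n$, and define
$$\Gamma=\mathbb E[e\psi\psi^\top],\qquad J=\operatorname{diag}(\underbrace{\nu,\dots,\nu}_{u},1,\dots,1),\qquad W=(\Gamma+J^{-2}D)^{-1}.$$
Note that $\Gamma\succeq(\inf e)I$.

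Apply Lemma C.1 with $\sigma_i=\eta_ia_i$. The rescaled coordinates beyond $k_n$ are exactly $\xi_{ik}$. Thus $G$ is a principal submatrix of the matrix controlled by (F1), and $G=I+o_{\mathbb P}(1)$.

The rows of $\tilde Z=ZJ^{-1}$ are $\psi_i+p_i\mathbf e_u$, where $p_i=\psi_{iu}(\eta_i^{-1}-1)$. By (F2), $n^{-1}\sum_{i\in A}\psi_i\psi_i^\top=\Gamma+o_{\mathbb P}(1)$. Consider the vector $n^{-1}\sum_{i\in A}p_i\psi_i$. Its mean has norm at most $\mathbb E|\eta^{-1}-1|$, by independence of $\eta$ and $\psi$ and the Cauchy–Schwarz inequality. Its total variance is $O(k_n/n)$, by (5). Similarly, $n^{-1}\sum_{i\in A}\psi_i\tilde\varepsilon_i$ has second moment $O(k_n/n)$. Therefore
$$\tilde Z^\top\tilde Z/n=\Gamma+q\mathbf e_u\mathbf e_u^\top+o_{\mathbb P}(1),\qquad\tilde Z^\top\tilde{\boldsymbol\varepsilon}/n=Y\mathbf e_u+o_{\mathbb P}(1),$$
where
$$q=\frac1n\sum_{i\in A}p_i^2,\qquad Y=\frac1n\sum_{i\in A}\frac{\xi_{iu}\varepsilon_i(\eta_i^{-2}-\eta_i^{-1})}{\nu a_i^2}.$$

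By (5), $\mathbb Eq\le1$ and $\mathbb E|Y|\le\nu(\kappa+o(1))$. Both $\|\tilde Z\|^2$ and $\|\tilde{\boldsymbol\varepsilon}\|^2$ are $O_{\mathbb P}(n)$. Hence inserting $G^{-1}$ into the two products above changes them by $o_{\mathbb P}(1)$. Lemma C.1 and the Sherman–Morrison formula now give
$$J\beta=\frac{Y}{1+qW_{uu}}\,W\mathbf e_u+o_{\mathbb P}(1),\qquad\|N_A(z^+)\|=\|\beta\|+o_{\mathbb P}(1).\tag{7}$$

*Step 2: no selection.* If $e\equiv1$, then $\Gamma=I$, so $W$ is diagonal with entries at most one. By (7), $\|N_{[n]}(z^+)\|\le|Y|/\nu+o_{\mathbb P}(1)$. Hence $\limsup\mathcal E_n(z^+)\le\kappa$ along every sequence with $n\to\infty$ and $\pi\to0$.

For fixed $n$, continuity gives $\mathcal E_n(z^+)\to\mathcal E_n(z^\circ)$ as $\pi\to0$. Any sequence of violations of (i) with $\pi\to0$ has a subsequence on which $n$ is constant or tends to infinity. Both cases are impossible, which proves (i).

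*Step 3: selection.* Let $e$ satisfy (6), and put $e_0=\mathbb E[e\mid\mathcal F_K]$. Since $\psi_{u'}=g\xi_u$,
$$\mathbb E[e_0\psi_{u'}\psi_u]=\mathbb E[eg]\,\mathbb Ea^{-1}/\nu,\qquad\mathbb E[e_0\psi_{u'}\psi_k]=0\quad(k\ne u,u').$$
Bessel's inequality, applied to $(e-e_0)\psi_{u'}$, gives
$$|\Gamma_{u'u}|\ge\frac\alpha{\sqrt2}-\frac{\alpha^2}{10},\qquad\Big(\sum_{k\ne u,u'}\Gamma_{u'k}^2\Big)^{1/2}\le\frac{\alpha^2}{10}.$$

We have $D_{uu},D_{u'u'}\to0$ and $e\le1-1/j$. Thus, for large $n$, the diagonal entries of $W^{-1}$ at $u$ and $u'$ are at most one. In particular, $W_{uu}\ge1$. Also, $\|W\|\le1/\alpha$. Row $u'$ of the equation $W^{-1}W\mathbf e_u=\mathbf e_u$ now yields
$$|W_{u'u}|\ge\frac\alpha{\sqrt2}-\frac{\alpha^2}{10}-\frac\alpha{10}\ge\frac1{2j}.$$

Take $n=j^2/\pi$. With probability at least $1-\exp(-j/2)$, the set $A$ contains a rare unit on which $a$ takes its smaller value. For that unit, $a^{-2}\ge\nu^2$. Given the covariates and $A$, the variable $Y$ is then a centered Gaussian with standard deviation at least
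$$(1-o(1))\,\kappa\nu/j^2\ge\kappa M/(3j^2).$$
Outside further events of total probability $2/j$, we have $|Y|\ge\kappa M/(3j^3)$ and $q\le j$. Then $1+qW_{uu}\le2j^2$, and (7) gives
$$|\beta_{u'}|\ge\frac{\kappa M}{12j^6}-o_{\mathbb P}(1)=2j-o_{\mathbb P}(1).$$
This holds along every sequence of functions in $\mathcal P$, and so it holds uniformly over $\mathcal P$. Since $\exp(-j/2)<1/j$, part (ii) follows. ∎

### C.4 The Limiting Design

Let $g_2,g_3,\dots$ list every Walsh function infinitely often. Start with $z^{(1)}=(\xi_k)$ and $n_1=1$. At stage $j\ge2$, apply Sections C.2 and C.3 to $z^{(j-1)}$ and $g_j$, and call the result $z^{(j)}$.

First choose $K_j$ large, exceeding the order of $z^{(j-1)}$ by at least $j$. Then choose $\pi_j$ small. By Lemmas C.2 and C.3 and continuity, we can ensure the following three properties.

- **(P1)** $\mathcal E_n(z^{(j)})\le\mathcal E_n(z^{(j-1)})+3\cdot2^{-j}$ for all $n$.
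- **(P2)** Lemma C.3(ii) holds at $n_j=j^2/\pi_j>n_{j-1}$, for the corresponding class $\mathcal P_j$.
- **(P3)** With probability at least $1-2^{-j}$, $\max_{A\subset[n_{j-1}]}\|N_A(z^{(j)})-N_A(z^{(j-1)})\|\le2^{-j}$.

Once $K_j\ge k$, each further stage only multiplies coordinate $k$ by its factor $\eta$. Almost surely a unit is rare at only finitely many stages, because $\sum\pi_j<\infty$. The product of the factors therefore converges to a positive limit. Every partial product is at most $\prod_{j\ge2}(1-2^{-j})^{-1/2}\le\sqrt2$.

Each coordinate contains at most one factor $a$, so $|z_k^{(j)}|\le2$. Hence $z^{(j)}$ converges coordinatewise to a limit $z$ with $|z_k|\le2$. By bounded convergence, the coordinates of $z$ are centered and orthonormal. Also, $\Sigma^{1/2}z^{(j)}\to x:=\Sigma^{1/2}z$ almost surely in $\mathbb H$.

Condition on $(\xi_k')$. Each $z_k$ is one sign $\xi_l$ times a factor that is bounded by two and determined by $\xi_1,\dots,\xi_{l-1}$. Each sign is used in this way by at most two coordinates. Thus $f^\top z$ is a sum of martingale differences whose squared bounds total at most $8\|f\|^2$. Hoeffding's lemma gives $\mathbb E\exp(f^\top z)\le\exp(4\|f\|^2)$.

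On the block $K_j-j<k\le K_j$, the coordinates of a unit are a common positive multiple of the signs $\xi_k$. For $n$ units, these blocks contain infinitely many independent $n\times n$ sign matrices. Almost surely one of them is invertible, so the sample is linearly independent. In particular, $N_A(z^{(j)})\to N_A(z)$ almost surely for each finite $A$.

### C.5 Completion of the Proof

*Part (i).* By (P1), $\mathcal E_n(z)\le\mathcal E_n(z^{(j)})+3\cdot2^{-j}$ for all $j$ and $n$. Lemma C.2 then gives $\mathcal E_n(z)\to0$. If $e$ is constant, each arm is an unselected sample whose size tends to infinity, so its noise term vanishes in probability. The bias vanishes by Section 4.6.

*Part (ii).* View $e(x)$ as a function of $\omega$. If it is nonconstant, then $\mathbb E[eg]\ne0$ for some Walsh function $g$. Put $\alpha=\min\{\varphi,|\mathbb E[eg]|\}$. By martingale convergence, $\mathbb E[e\mid\mathcal F_{K_j}]\to e$ in $L^2$. Thus $e\in\mathcal P_j$ for all large $j$ with $g_j=g$.

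For these $j$ and $n=n_j$, properties (P2) and (P3), applied with the treated errors, give
$$\mathbb P(\|N_{A_1}(z)\|\ge j-1)\ge1-3/j-2^{-j}.$$
Condition on the covariates, the assignments and the control errors. Then $\Sigma^{1/2}(\hat\theta^{\mathrm T}-\theta^*)$ is a translate of the centered Gaussian vector $N_{A_1}(z)$. By the inequality of Anderson (1955), translating a centered Gaussian vector cannot increase the probability of a centered ball. Hence
$$\mathbb P\{R(\hat\theta^{\mathrm T})\ge(j-1)^2\}\ge1-3/j-2^{-j}.$$

*Part (iii).* Let $V=\|\Sigma^{1/2}X_{[n]}^+\|_F^2$. Given the covariates, $\|N_{[n]}(z)\|^2$ has mean $V$ and second moment at most $3V^2$. By the Paley–Zygmund inequality, it exceeds $V/2$ with conditional probability at least $1/12$. Since $\mathcal E_n(z)\to0$, it follows that $V\to0$ in probability.

The IPW errors $\hat y_i-x_i^\top\theta^*$ are conditionally independent and centered. Their conditional variances are bounded, because $\|x\|^2\le4\operatorname{tr}\Sigma$ and overlap holds. The noise term of the IPW-learner therefore has conditional second moment $O(V)$. Its bias vanishes by the argument of Section 4.6, applied to the pooled sample. ∎

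## Appendix D. Proof of Theorem 5.1

Let $\mathbf b=(b(x_i))_{i\le n}$ and $\tilde\varepsilon_i=\hat y_i-\mathbb E[\hat y_i\mid x_i]$. With $Q=\Sigma^{1/2}X_{[n]}^+$,
$$\Sigma^{1/2}(\hat\theta^{\mathrm{DR}}-\theta^*)=-\Sigma^{1/2}\Pi_{[n]}^\perp\theta^*+Q\tilde{\boldsymbol\varepsilon}+Q\mathbf b.$$
The first term has second moment at most $4\mathcal B_n$. The $\tilde\varepsilon_i$ are conditionally independent and centered, with variances at most $(1+c_0^2)/\varphi^2$. So the second term has second moment at most $(1+c_0^2)\mathcal V_n/\varphi^2$. Finally, $\|Q\mathbf b\|^2\le\|Q\|_F^2\|\mathbf b\|^2$, and the two factors have means at most $\mathcal V_n$ and $n\mathbb Eb(x)^2$. Four applications of Markov's inequality prove the theorem. ∎

For the claim in Section 6.1, take the design of Section B.4, with $v_n$ as in Theorem 4.3, and let $e\equiv1/2$. For $\alpha',\alpha''\in(0,1/4]$, set
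$$\hat e=\tfrac12-\alpha'\xi'\mathbf 1\{\ell=1\},\qquad\hat\mu_1=\mu_1-\alpha''\hat e,\qquad\hat\mu_0=\mu_0.$$
These are functions of $x$, because $M>1$. Put $\alpha_n=\alpha'\alpha''$, so that $b=\alpha_n\xi'\mathbf 1\{\ell=1\}$. By (3), the coefficient error of the DR-learner is $M\{\alpha_n+O_{\mathbb P}(n^{-1/2})\}$. If $\sqrt n\,\alpha_n\to\infty$, its risk is therefore at least $c\,nv_n\alpha_n^2$ with probability tending to one.
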